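# An ω₁-Chain of Obstructions to Uniform BC-Learning in Prescribed Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a numbering and has to identify every total function in it. Zilles asked whether the separation of two identification criteria has a smallest witnessing description set. We answer this question for behaviourally correct (BC) identification with the described numberings as hypothesis spaces. We consider description sets given by Borel properties of numberings, relative to all sufficiently strong oracles, and compare them by continuous reductions that translate hypotheses one at a time.

No unlearnable set is smallest, or even minimal. There is, however, an explicit strictly descending chain of length $\omega_1$ such that a set is unlearnable if and only if some member of the chain reduces to it. Exactly $\aleph_1$ obstructions are therefore needed to account for all failures of learning in this setting. Initial segments of the chain of recursive length also descend strictly in the original model without oracles.

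# 1 Introduction

Inductive Inference studies how a program for a function can be found from more and more of its values. In Gold's model [Go67] the hypotheses must converge to a correct program. Behaviourally correct identification [Ba74] only asks that almost all hypotheses be correct, and the criteria $\mathrm{BC}^a$ and $\mathrm{BC}^*$ of Case and Smith [CS83] also tolerate anomalies. The uniform version of these models, investigated by Jantke [Ja79] and Zilles [Zi01], has three ingredients:

- a set $B$ of descriptions, each of them a program for a numbering,
- for each description, the class of total functions in that numbering,
- a single strategy which has to identify each class when given its description.

We are concerned with *prescribed* hypothesis spaces, denoted $\mathrm{suit}_\varphi$ in [Zi01]. Here the hypotheses must be indices in the numbering described.

Zilles shows that most classical separations of criteria reappear in uniform learning, even for finite classes. For example, BC and $\mathrm{BC}^*$ are separated by descriptions of singletons [Zi01, Theorem 7]. She asks what the witnesses of such a separation have in common, and whether one of them is smallest [Zi01, Sections 1, 4.6 and 5.5]. A smallest witness would be a universal reason for the failure of learning. Later work refined the separations [Zi04], constructed witnesses that can be merged with any learnable set [Zi02], and carried the reductions of [FKS95] over to uniform learning in order to describe the *hardest solvable* problems [Zi03]. The question about *easiest unsolvable* problems is a different one.

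To make it precise we make two choices. First, we consider description sets defined by a Borel property of the numberings, such as the witness in [Zi01, Theorem 7], and ask what holds relative to all sufficiently strong oracles. This is a standard way to restrict attention to natural examples; see [AH24] for its use in PAC learning. Second, we call a problem $P$ smaller than $Q$ if instances of $P$ can be turned continuously into instances of $Q$, and hypotheses can be translated back step by step, with only finitely many new errors.

In this setting we determine the obstructions to BC-learning completely. For every infinite countable ordinal $\alpha$ we define a simple problem $U_\alpha$. It can be realized by descriptions of the class $\{0^\infty\}$ that separate BC from $\mathrm{BC}^*$. We prove:

1. A Borel problem is unsolvable if and only if some $U_\alpha$ reduces to it.
2. The problems $U_{\omega^\delta}$, $1\le\delta<\omega_1$, form a strictly descending chain with no unsolvable Borel problem below all of them. So there is no minimal witness, and no countable collection of obstructions suffices.
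3. The ordinals have a meaning independent of reductions. A diagonalization may have to revise its plan of where the learner will err. Up to the bounds in Summary 1, the least $\alpha$ in the first statement is the least ordinal that can count these revisions.

The same holds for $\mathrm{BC}^a$ with any finite $a$. The main step is Theorem 2, which converts an arbitrary diagonalization into one that maintains a stack of ordinals.

Dichotomies with a single obstruction are familiar from descriptive set theory; Carroy, Miller and Soukup [CMS18] treat many of them. Brattka [Br23] uses determinacy to obtain a least discontinuous problem, for reductions that may transform a solution as a whole. The closest negative result is due to Grebík and Hrušák [GH20]: there is no least tall Borel ideal in the Katětov order. Tallness asks that every infinite set have an infinite subset in the ideal. A diagonalization has to select such a subset while the learner is running, whereas a tall ideal need not even admit a Borel selection [GU19]. None of these results is used below. We do borrow the ordinal counters of Freivalds and Smith [FS93], applied here to the learner's opponent, and the moving anomaly of [CS83]. The tail minima in the definition of $U_\alpha$ are an ordinal version of Dekker's nondeficiency stages [De54].

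Sections 2 and 3 contain definitions and basic results. Section 4 establishes the chain, and Section 5 applies it to description sets.

# 2 Preliminaries

## 2.1 Notation

For recursion theory we refer to [Ro87]. The set of finite sequences over $\mathbb N$ is $\mathbb N^*$, and $\mathcal N=\mathbb N^{\mathbb N}$ carries the product topology. We write $|\sigma|$ for the length of $\sigma$, $y{\upharpoonright}n$ for the first $n$ values of $y$, and $f[n]$ for $f{\upharpoonright}(n+1)$. For sequences, $\subseteq$ denotes the initial segment relation and $\subset$ its proper version. "Almost all" means all but finitely many. An $F_\sigma$ set is a countable union of closed sets.

A statement about oracles holds *on a cone* if it holds for all oracles that compute some fixed set.

The natural sum of ordinals is written $\oplus$. It is strictly increasing in each argument, and the ordinals below a power $\omega^\delta$ are closed under it.

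We use Martin's theorem [Ma75]: if two players alternately choose natural numbers, and the plays won by one of them form a Borel set, then one of the two has a winning strategy.

## 2.2 Inference Criteria and Uniform Learning

A *numbering* is a partial function $\psi$ from $\mathbb N^2$ to $\mathbb N$. Its *rows* are the functions $\psi_i=\lambda z.\psi(i,z)$, and its *core* is the set of its total rows.

**Definition 1** *Let $a\in\mathbb N$. A strategy $S$ $\mathrm{BC}^a$-identifies a total function $f$ with respect to $\psi$ if $S(f[n])$ is defined for all $n$ and, for almost all $n$, the row $\psi_{S(f[n])}$ is undefined or different from $f$ on at most $a$ arguments.*

BC is $\mathrm{BC}^0$. For $\mathrm{BC}^*$, replace "at most $a$" by "finitely many".

Let $(\varphi^b)_{b\in\mathbb N}$ be an acceptable enumeration of the partial-recursive numberings.

**Definition 2** *A description set $B\subseteq\mathbb N$ is suitable for a criterion $I$ if there is a partial-recursive $S$ such that, for every $b\in B$, the strategy $\lambda\sigma.S(b,\sigma)$ $I$-identifies every function in the core of $\varphi^b$ with respect to $\varphi^b$.*

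Relative to an oracle $Z$ we use the numberings $\varphi^{Z,b}$, let $S$ access $Z$, and speak of *$Z$-suitable* sets.

From now on $a\in\mathbb N$ is fixed. The case $a=0$ is the one considered in [Zi01].

# 3 Borel Learning Problems

## 3.1 Definitions

We identify numberings with their graphs, so that we can speak of Borel families of numberings. Such a family $\mathfrak B$ determines a description set

$$\mathfrak B^Z:=\{b\mid \varphi^{Z,b}\in\mathfrak B\}$$

for every oracle $Z$. The following notion retains what we need to know about it.

**Definition 3** *A problem is a Borel set $P\subseteq\mathcal N$ of instances, together with sets $E_i\subseteq P$, $i\in\mathbb N$, that are $F_\sigma$ in $P$. The hypothesis $i$ is incorrect for $p$ if $p\in E_i$, and correct otherwise. The problem is solvable if there is a function $L:\mathbb N^*\to\mathbb N$ such that, for each $p\in P$, the hypothesis $L(p{\upharpoonright}n)$ is correct for $p$ for almost all $n$.*

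The solver $L$ need not be recursive.

A Borel family $\mathfrak B$ yields a problem $P(\mathfrak B)$. Its instances are the sequences $p(n)=\langle e(n),f(n)\rangle$, where $e$ enumerates, possibly with pauses, the graph of some $\psi\in\mathfrak B$, and $f$ belongs to the core of $\psi$. The hypothesis $i$ is incorrect if there are $a+1$ arguments $z$ for which $(i,z,f(z))$ is never enumerated. This is an $F_\sigma$ condition.

**Definition 4** *$P$ reduces to $Q$, written $P\le Q$, if there are continuous maps $\Phi:P\to Q$ and $h:P\times\mathbb N\times\mathbb N\to\mathbb N$ with the following property. For each $p\in P$, for almost all $n$, and for all $i$:*

$$i\text{ is correct for }\Phi(p)\ \Longrightarrow\ h(p,n,i)\text{ is correct for }p .$$

Thus $h(p,n,i)$ translates a hypothesis $i$ made in step $n$. A collection of unsolvable problems is a *basis* if for every unsolvable problem some member of the collection reduces to it.

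Next we formalize diagonalizations. In step $n$ the learner states a hypothesis $y(n)$, and its opponent supplies the $n$-th value of an instance. For each $s$, the opponent also points to a step $r\ge s$ in which it expects the learner to be wrong. It may move this pointer, but only by counting down an ordinal.

**Definition 5** *Let $\gamma$ be an ordinal. A $\gamma$-refuter for $P$ assigns to every nonempty $\tau\in\mathbb N^*$ a number $N(\tau)$ and, for each $s<|\tau|$, a pointer $g_s(\tau)$ with $s\le g_s(\tau)<|\tau|$ and a counter $c_s(\tau)<\gamma$. The following conditions are required.*

1. *For all $y\in\mathcal N$, the sequence $N[y]:=\lambda n.N(y{\upharpoonright}(n+1))$ belongs to $P$.*
2. *If $\tau\subseteq\tau'$, then $c_s(\tau')\le c_s(\tau)$. The inequality is strict if $g_s(\tau')\ne g_s(\tau)$.*
3. *For all $y\in\mathcal N$ and almost all $s$, the hypothesis $y(g_s(y))$ is incorrect for $N[y]$.*

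*Here $g_s(y)$ is the final value of the $s$-th pointer along $y$, which exists by condition 2.*

## 3.2 Basic Results

**Proposition 1** *The relation $\le$ is reflexive and transitive. If $P\le Q$ and $Q$ is solvable, then so is $P$.*

*Proof.* The identity is a reduction, and reductions compose. Let $L$ solve $Q$. For $p\in P$, almost all terms $h(p,n,L(\Phi(p){\upharpoonright}n))$ are correct, and each is determined by a finite part of $p$. On input $p{\upharpoonright}m$, return the term with the largest $n\le m$ that is already determined, or $0$ if there is none. This solves $P$. □

**Theorem 1** *A problem is unsolvable if and only if it has a $\gamma$-refuter for some countable $\gamma$.*

*Proof.* If a function $L$ plays against a refuter, the result is an instance on which $L$ errs infinitely often. So a problem with a refuter is unsolvable.

Let $P$ be unsolvable. Consider the game in which, in step $n$, the learner chooses $y(n)$ and then its opponent chooses $p(n)$. The opponent wins if $p\in P$ and infinitely many $y(n)$ are incorrect for $p$. This condition is Borel, and a winning strategy of the learner would solve $P$. By Martin's theorem the opponent has a winning strategy $N$.

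Since $y\mapsto N[y]$ is continuous, we can write

$$\{y\mid N[y]\in E_i\}=\bigcup_{q}F_{i,q}$$

with closed sets $F_{i,q}$. Fix $s$ and list the pairs $(r,q)$ with $r\ge s$ in a sequence. Say that $\tau$ *excludes* $(r,q)$ if $r<|\tau|$ and no extension of $\tau$ lies in $F_{\tau(r),q}$. For $|\tau|>s$, take the first pair $(r,q)$ not excluded by $\tau$, and put $g_s(\tau):=\min(r,|\tau|-1)$.

For every $y$ there is a first pair $(r,q)$ with $y\in F_{y(r),q}$, because $N$ wins. This pair is never excluded along $y$. Each earlier pair is eventually excluded, by closedness. Hence the pointer converges to $r$, and $y(r)$ is incorrect for $N[y]$.

In particular there is no infinite chain $\tau_0\subset\tau_1\subset\cdots$ along which $g_s$ changes each time. So

$$c_s(\tau):=\sup\{c_s(\tau')+1\mid \tau\subset\tau',\ g_s(\tau')\ne g_s(\tau)\}$$

is a well-founded recursion, and it satisfies condition 2. There are only countably many pairs $(s,\tau)$, so all its values lie below one countable $\gamma$. □

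Solvability describes what happens in uniform learning on a cone.

**Proposition 2** *Let $\mathfrak B$ be a Borel family of numberings.*

1. *If $P(\mathfrak B)$ is solvable, then $\mathfrak B^Z$ is $Z$-suitable for $\mathrm{BC}^a$ on a cone.*
2. *If $P(\mathfrak B)$ is unsolvable, then there is a cone on which $\mathfrak B^Z$ is never $Z$-suitable for $\mathrm{BC}^a$.*

*Proof. ad 1.* Let $Z$ compute a solver. Given $b$, enumerate the graph of $\varphi^{Z,b}$ and pass it to the solver together with the values of the target function.

*ad 2.* Let $Z$ compute a winning strategy $N$ of the opponent, and let $S$ be partial-recursive in $Z$. For each $b$ we define a play against $N$, which produces an enumeration $e$ and a function $f$. In step $n$ we play $S(b,f[m])$ for the largest $m<n$ such that $S(b,f[0]),\dots,S(b,f[m])$ all halt within $n$ steps. If there is no such $m$, we play $0$.

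The play is $Z$-recursive uniformly in $b$. By the recursion theorem there is a $b$ for which $e$ enumerates the graph of $\varphi^{Z,b}$. Then $b\in\mathfrak B^Z$, and $f$ lies in the core of $\varphi^{Z,b}$. If $\lambda\sigma.S(b,\sigma)$ identified $f$, almost all hypotheses in the play would be correct. This contradicts the choice of $N$. □

# 4 The Chain of Obstructions

## 4.1 The Problems $U_\alpha$

Let $\alpha$ be an infinite countable ordinal, and fix a listing without repetitions of the ordinals $\le\alpha$. We read any $x\in\mathcal N$ as follows. The value $0$ is a *pause*, and the value $k+1$ *announces* the $k$-th ordinal in the listing. Thus $x$ announces a finite or infinite sequence $\nu_0,\nu_1,\dots$ of ordinals.

**Definition 6** *The instances of $U_\alpha$ are all $x\in\mathcal N$. Its hypotheses are the pairs $(t,\lambda)$ with $t\in\mathbb N$ and $\lambda\le\alpha$, coded bijectively by natural numbers. The hypothesis $(t,\lambda)$ is incorrect for $x$ in exactly the following cases:*

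1. *the number of announcements is finite and different from $t$;*
2. *the number of announcements is infinite, $\nu_t=\lambda$, and $\nu_u\ge\lambda$ for all $u>t$.*

Omitting the word "infinite" from case 2 only adds instances already covered by case 1. So incorrectness is an $F_\sigma$ condition.

Case 1 forces the learner to comment on the next announcement. Case 2 lets the opponent make this comment incorrect by repeating it. The error is undone for good, however, if announcements continue and a smaller ordinal appears among them.

**Lemma 1** *If $\alpha\le\beta$, then $U_\beta\le U_\alpha$.*

*Proof.* Replace every announcement $\nu$ by $\min(\nu,\alpha)$, and translate $(t,\lambda)$ to itself. For $\lambda\le\alpha$, both cases of Definition 6 are preserved by this replacement. □

**Lemma 2** *If $U_\alpha\le P$, then $P$ has an $(\alpha+2)$-refuter. In particular, $U_\alpha$ is unsolvable.*

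*Proof.* Let $(\Phi,h)$ be the reduction. The refuter builds an instance $x$ of $U_\alpha$ and reveals $\Phi(x)$.

*Step $n$.* On receiving $y(n)$, append pauses to $x$ until $h(x,n,y(n))$ is determined. This happens by continuity. Let $(t,\lambda)$ be the value. If exactly $t$ ordinals have been announced so far, announce $\lambda$, and call step $n$ *echoed*. Then append at least one pause, and enough pauses to determine $\Phi(x)(n)$. Return that number.

As long as no step $\ge s$ has been echoed, the $s$-th pointer is $s$ and its counter is $\alpha+1$. Afterwards the counter is the least ordinal announced in a step $\ge s$, and the pointer is the first such step in which it was announced. Conditions 1 and 2 of Definition 5 hold.

We claim that the translated hypothesis $(t,\lambda)$ of step $g_s(y)$ is incorrect for $x$.

*Case (i).* No step $\ge s$ is echoed. Then $g_s(y)=s$, and $t$ differs from the total number of announcements.

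*Case (ii).* Some step $\ge s$ is echoed. Then $\nu_t=\lambda$, and no later announcement is smaller. If there are only finitely many announcements, their number exceeds $t$. So one of the cases of Definition 6 applies.

Since $g_s(y)\ge s$, Definition 4 now gives condition 3. For the last assertion take $P=U_\alpha$. □

## 4.2 Every Unsolvable Problem Lies above the Chain

An arbitrary refuter may decide much later which of the earlier hypotheses to make incorrect. In $U_\alpha$ the opponent has no such freedom. We remove it by feeding the refuter an invented sequence of hypotheses. Given an index $i$, we extend this sequence until the refuter is committed to an occurrence of $i$, provided that the rest of the sequence obeys a certain rule. Such a commitment will only be abandoned in favour of one with a smaller ordinal.

**Theorem 2** *Let $\gamma$ be countable and $\alpha=\omega\cdot(\gamma+1)\cdot\omega$. If $P$ has a $\gamma$-refuter, then $U_\alpha\le P$.*

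*Proof.* Fix a $\gamma$-refuter and put $G(y):=\{g_s(y)\mid s\in\mathbb N\}$. For every $y$,

$$y(r)\text{ is incorrect for }N[y]\text{ for almost all }r\in G(y).\tag{1}$$

*Rules.* Let $T\subseteq\mathbb N^*\times\mathbb N$. A finite or infinite sequence $y$ *obeys $T$ beyond $\sigma$* if $\sigma\subseteq y$ and $(y{\upharpoonright}n,y(n))\in T$ whenever $|\sigma|\le n<|y|$. We call $T$ a *rule* if $(\sigma,i)\in T$ implies $(\tau,i)\in T$ for every finite $\tau$ that obeys $T$ beyond $\sigma$.

For a rule $T$ we define a decreasing sequence of sets $T_\xi$. Let $T_0:=T$, and take intersections at limit ordinals. A *$\xi$-certificate* for a pair $(\sigma,i)\in T_\xi$ is a finite $\tau\supset\sigma$ such that

- $\tau$ obeys $T$ beyond $\sigma$, and
- for every infinite $y$ obeying $T_\xi$ beyond $\tau$, there is an $r\in G(y)$ with $r\ge|\sigma|$ and $y(r)=i$.

Let $T_{\xi+1}$ consist of the pairs in $T_\xi$ that have no $\xi$-certificate.

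**Fact 1** *If $(\sigma,i)\in T_\xi$ and the finite sequence $\sigma'$ obeys $T$ beyond $\sigma$, then $(\sigma',i)\in T_\xi$. In particular, every $T_\xi$ is a rule.*

This follows by induction on $\xi$. For $\xi=0$ it is the definition of a rule, and the limit case is immediate. For the successor case, note that a $\xi$-certificate for $(\sigma',i)$ would also be one for $(\sigma,i)$.

**Fact 2** *$T_\gamma=\emptyset$.*

*Proof of Fact 2.* We show by induction on $\xi$:

$$\text{if a finite }\tau\supset\sigma\text{ obeys }T_\xi\text{ beyond }\sigma,\text{ then }c_{|\sigma|}(\tau)\ge\xi.\tag{2}$$

Only the successor case needs an argument. Let $s=|\sigma|$, and suppose that $\tau$ obeys $T_{\xi+1}$ beyond $\sigma$ but $c_s(\tau)\le\xi$. Put $r:=g_s(\tau)$.

Let $y$ be an infinite sequence obeying $T_\xi$ beyond $\tau$. Then it obeys $T_\xi$ beyond $\sigma$. By the induction hypothesis the counter $c_s$ never falls below $\xi$ along $y$. So the pointer does not move after $\tau$, and $r\in G(y)$.

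Hence $\tau$ is a $\xi$-certificate for $(\tau{\upharpoonright}r,\tau(r))$. But $s\le r<|\tau|$, so this pair belongs to $T_{\xi+1}$. This contradiction proves (2).

If $(\sigma,i)\in T_\gamma$, then (2) gives $c_{|\sigma|}(\sigma i)\ge\gamma$, which is impossible. *qed Fact 2.*

Thus every pair in a rule $T$ lies in $T_\xi\setminus T_{\xi+1}$ for exactly one $\xi<\gamma$. We call $\xi$ its *level* in $T$. The pair has a $\xi$-certificate, and we fix one.

*Construction of the reduction.* We read an instance $x$ of $U_\alpha$ value by value and maintain

- a finite sequence $\sigma$ of hypotheses for $P$,
- a stack $(\xi_0,\dots,\xi_{m-1})$ of ordinals below $\gamma$,
- a number $j$, called the filler.

The stack determines rules $T^0\supseteq T^1\supseteq\dots\supseteq T^m$ by

$$T^0:=\mathbb N^*\times\mathbb N,\qquad T^{k+1}:=(T^k)_{\xi_k}.$$

We keep the invariant $(\sigma,j)\in T^m$. Initially $\sigma$ and the stack are empty and $j=0$. *Padding* means replacing $\sigma$ by $\sigma j$. It obeys $T^m$ and preserves the invariant.

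For $i\in\mathbb N$, let $k(i)$ be the largest $k\le m$ such that $(\sigma j^q,i)\in T^k$ for some $q$. Since $T^k$ is a rule containing $T^m$, this membership then holds for all larger $q$ as well. Put

$$o(i):=\begin{cases}\xi_{k(i)}&\text{if }k(i)<m,\\ \gamma&\text{if }k(i)=m,\end{cases}
\qquad
\lambda(i):=\omega\cdot\big((\gamma+1)\cdot k(i)+o(i)\big)+i .$$

The map $i\mapsto\lambda(i)$ is injective, its values are below $\alpha$, and it is not changed by padding.

If the next value of $x$ does not announce any of the current ordinals $\lambda(i)$, we pad once. If it announces $\lambda(i)$, we *adopt* $i$. With $k=k(i)$, this means:

1. Pad until $(\sigma,i)\in T^k$.
2. Let $\xi$ be the level of $(\sigma,i)$ in $T^k$, and let $\tau$ be its certificate.
3. Delete the stack items in places $k,\dots,m-1$, and put $\xi$ in place $k$.
4. Set $\sigma:=\tau$ and $j:=i$.

By Fact 1 we have $(\tau,i)\in(T^k)_\xi$, so the invariant is preserved. Moreover,

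$$\xi<o(i).\tag{3}$$

For $k=m$ this follows from Fact 2. For $k<m$, the maximality of $k$ shows that the pair in instruction 2 does not lie in $T^{k+1}=(T^k)_{\xi_k}$.

Every value of $x$ lengthens $\sigma$. Let $y_x$ be the infinite sequence obtained in the limit, and define

$$\Phi(x):=N[y_x],\qquad h(x,n,i):=(t,\lambda(i)).$$

Here $t$ is the number of announcements in $x{\upharpoonright}n$, and $\lambda(i)$ is evaluated after $x{\upharpoonright}n$ has been read. Both maps are continuous, and $\Phi(x)\in P$. *End construction.*

**Fact 3** *If an adoption deletes a stack item, then the ordinal announced for this adoption is smaller than the one announced when the item was created.*

*Proof of Fact 3.* Suppose the item $\xi_{k'}$ was created by the announcement $\omega\cdot((\gamma+1)\cdot k'+o')+i'$, and is deleted by the adoption of $i$. Then $k(i)\le k'$. If $k(i)<k'$, the claim follows from $o(i)\le\gamma$. If $k(i)=k'$, then $o(i)=\xi_{k'}<o'$ by (3). *qed Fact 3.*

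It remains to verify Definition 4. We consider two cases.

*Case (i).* $x$ has finitely many announcements. Once $x{\upharpoonright}n$ contains them all, $h(x,n,i)$ is correct for every $i$.

*Case (ii).* $x$ has infinitely many announcements. By (1) there is an $n_0$ such that $y_x(r)$ is incorrect for $\Phi(x)$ whenever $r\in G(y_x)$ and $r\ge n_0$. Let $n\ge n_0$, and suppose that $h(x,n,i)=(t,\lambda(i))$ is incorrect for $x$. We have to show that $i$ is incorrect for $\Phi(x)$.

The first announcement after $x{\upharpoonright}n$ is $\lambda(i)$. Only padding takes place before it, so $i$ is adopted. Let $k,\xi,\tau$ be the data of this adoption, with $\tau$ the certificate of $(\sigma,i)$. Note that $|\sigma|\ge n$.

No later announcement is smaller than $\lambda(i)$. By Fact 3 the new stack item is never deleted. Hence the rule $T^{k+1}=(T^k)_\xi$ never changes again, and all later adoptions take place at stack places $k'>k$. Their certificates obey $T^{k'}\subseteq T^{k+1}$. All later padding obeys $T^{k+1}$ too.

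Thus $y_x$ obeys $(T^k)_\xi$ beyond $\tau$. By the definition of a certificate there is an $r\in G(y_x)$ with $r\ge|\sigma|\ge n_0$ and $y_x(r)=i$. So $i$ is incorrect for $\Phi(x)$. □

## 4.3 The Chain Does Not Collapse

By Lemma 2, the problem $U_\gamma$ has a $(\gamma+2)$-refuter. We now show that this is nearly optimal when $\gamma$ is a power of $\omega$.

The learner will attack the step to which the refuter points, by offering only smaller ordinals. To obtain any further error, the refuter must announce one of them, and so lose the error it pointed to. The refuter's own counters supply the learner with enough ordinals to keep this up.

**Theorem 3** *Let $\gamma=\omega^\delta$ with $1\le\delta<\omega_1$. Then $U_\gamma$ has no $\gamma$-refuter.*

*Proof.* Assume that there is one.

*Aim.* We construct a sequence $y$ such that $y(g_s(y))$ is correct for $x:=N[y]$ for infinitely many $s$. This contradicts Definition 5.

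*Construction of $y$.* In step $n$ we play $y(n)=(t_n,\lambda_n)$, where $t_n$ is the number of announcements in $x{\upharpoonright}n$. Call an earlier step $r$ *cleared* if the part of $x$ revealed so far contains $\nu_{t_r}$, and either $\nu_{t_r}\ne\lambda_r$ or it also contains a later announcement below $\lambda_r$.

We maintain a list $s_0<\dots<s_{m-1}$ of steps, initially empty. Using the current values of the counters, put

$$\Lambda_k:=c_{s_0}\oplus\dots\oplus c_{s_k}<\gamma .$$

Step $n$ consists of two parts.

1. If the list is nonempty and the step currently pointed to by $g_{s_{m-1}}$ is not cleared, let $\lambda_n:=\Lambda_{m-1}$. Otherwise let $\lambda_n:=\gamma$ and append $n$ to the list.
2. Obtain the refuter's response. If it moves the pointer of some list entry, take the first such entry and delete all entries after it.

*End construction.*

**Fact 4** *Suppose $s_k$ is in the list at the end of step $n$. Then $\lambda_r\ge\Lambda_k$ for all $r$ with $s_k\le r\le n$, and the inequality is strict for the current pointer $r=g_{s_k}$.*

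*Proof of Fact 4.* For $n=s_k$ this holds because $\lambda_n=\gamma$. While $s_k$ remains in the list, so do its predecessors, and $\Lambda_k$ does not increase. Each newly played ordinal is either $\gamma$ or $\Lambda_{m-1}\ge\Lambda_k$. This gives the weak inequalities. Whenever $g_{s_k}$ moves, $\Lambda_k$ strictly decreases, so all of them become strict. *qed Fact 4.*

The refuter makes infinitely many of our hypotheses incorrect. So $x$ has infinitely many announcements, for otherwise almost all $(t_n,\lambda_n)$ would be correct. Consequently $y(r)$ is correct if and only if step $r$ is eventually cleared.

We show by induction on $k$ that place $k$ of the list receives a permanent entry $s_k$, and that the step $g_{s_k}(y)$ is eventually cleared.

Wait until the first $k$ entries are permanent and their pointers are final and point to cleared steps. From then on an entry in place $k$ cannot be deleted. If the place is empty, it is filled in the next step. So there is a permanent entry $s_k$. Let $r:=g_{s_k}(y)$.

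Consider the step in which this pointer moves for the last time, or step $s_k$ if it never moves. At the end of that step, $s_k$ is the last entry of the list. Suppose $r$ is never cleared. Then no entry is appended again, and Fact 4 gives $\lambda_n<\lambda_r$ for all later $n$. On the other hand, $\nu_t\ge\lambda_r$ for all $t\ge t_r$, because $r$ is never cleared. Hence $\nu_{t_n}\neq\lambda_n$ for all later $n$. Almost all our hypotheses are then correct, a contradiction.

This completes the induction. The infinitely many permanent entries $s_k$ achieve our aim. □

## 4.4 Summary

**Summary 1** *For Borel problems and reductions as in Definitions 3 and 4, the following statements hold.*

1. *A problem $P$ is unsolvable if and only if $U_\alpha\le P$ for some infinite countable $\alpha$.*
2. *If $U_\alpha\le P$, then $P$ has an $(\alpha+2)$-refuter. If $P$ has a $\gamma$-refuter with $\gamma$ countable, then $U_{\omega\cdot(\gamma+1)\cdot\omega}\le P$.*
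3. *For $1\le\delta,\varepsilon<\omega_1$, we have $U_{\omega^\varepsilon}\le U_{\omega^\delta}$ if and only if $\delta\le\varepsilon$.*
4. *No unsolvable problem reduces to all $U_\alpha$, and no unsolvable problem is minimal among the unsolvable ones.*
5. *The least cardinality of a basis is $\aleph_1$.*

*Proof.* Statement 2 combines Lemma 2 and Theorem 2. Together with Theorem 1 it gives statement 1.

If $\alpha<\omega^\delta$, then $\alpha+2<\omega^\delta$. Lemma 2 and Theorem 3 therefore yield

$$U_\alpha\not\le U_{\omega^\delta}\qquad\text{for }\omega\le\alpha<\omega^\delta.\tag{4}$$

With Lemma 1 this proves statement 3.

Let $P$ be unsolvable, and choose $\alpha$ with $U_\alpha\le P$. Whenever $\omega^\delta>\alpha$, Lemma 1 gives $U_{\omega^\delta}\le P$, and (4) gives $P\not\le U_{\omega^\delta}$. This proves statement 4.

For countably many unsolvable problems a single $\delta$ serves for all of them. None of them reduces to $U_{\omega^\delta}$, so they do not form a basis. The problems $U_\alpha$ do form one, by statement 1. □

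This has a consequence for other learning criteria. Call a class of problems a *proper relaxation* of solvability if it is closed downwards under $\le$ and contains an unsolvable problem.

**Corollary 1** *Every proper relaxation contains $U_\alpha$ for all sufficiently large countable $\alpha$. Hence countably many proper relaxations always have a common unsolvable member. No unsolvable problem belongs to all proper relaxations.*

*Proof.* The first two assertions follow from Summary 1.1 and Lemma 1. For the third, apply Summary 1.4 to the classes $\{P\mid P\le U_\alpha\}$. □

# 5 Separation of Inference Criteria

## 5.1 Borel Description Sets

We now realize $U_\alpha$ by numberings. Fix an oracle $W$ for the ordering of the listed ordinals. Correctness of a hypothesis for $x$ is a $\Pi_2$ condition relative to $x$ and $W$. So it holds if and only if a certain process, recursive in $x$ and $W$ uniformly in the hypothesis, emits infinitely many signals.

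For $x\in\mathcal N$ define a numbering $\psi^x$ as follows.

- Row $2n+1$ is defined only on the argument $0$, where its value is $x(n)$.
- Row $2i$ keeps $a+1$ arguments undefined and gradually assigns $0$ to all others. Whenever the process for hypothesis $i$ emits a signal, the reserved arguments receive the value $0$, and $a+1$ fresh arguments are reserved.

Thus row $2i$ equals $0^\infty$ if $i$ is correct for $x$. Otherwise it has exactly $a+1$ undefined values and is $0$ elsewhere. Put $\mathfrak U_\alpha:=\{\psi^x\mid x\in\mathcal N\}$. This family is Borel, since $x$ can be read off the odd rows.

**Lemma 3** *Every numbering in $\mathfrak U_\alpha$ has the core $\{0^\infty\}$. The problems $P(\mathfrak U_\alpha)$ and $U_\alpha$ reduce to each other. For every $Z$, the set $\mathfrak U_\alpha^Z$ is $Z$-suitable for $\mathrm{BC}^{a+1}$.*

*Proof.* Every $x$ has a correct hypothesis, so some even row is total. All total rows equal $0^\infty$.

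For one reduction, compute an enumeration of $\psi^x$ from $x$ and pair it with $0^\infty$. Translate $2i$ to $i$, and translate odd indices, which are always incorrect, arbitrarily. For the other reduction, read $x$ off the enumeration and translate $i$ to $2i$.

Finally, the constant hypothesis $0$ never has more than $a+1$ anomalies. □

Let $I$ be $\mathrm{BC}^{a+1}$ or $\mathrm{BC}^*$. A *Borel witness* for the separation of $\mathrm{BC}^a$ from $I$ is a Borel family $\mathfrak B$ such that, on a cone, $\mathfrak B^Z$ is $Z$-suitable for $I$ but not for $\mathrm{BC}^a$. We compare witnesses through their problems $P(\mathfrak B)$.

**Theorem 4** *The families $\mathfrak U_{\omega^\delta}$, $1\le\delta<\omega_1$, form a strictly descending chain of Borel witnesses for the separation of $\mathrm{BC}^a$ from $I$, and they describe only the class $\{0^\infty\}$. Every Borel witness lies strictly above some member of this chain. No countable collection of Borel witnesses has a member below every Borel witness.*

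*Proof.* By Lemmas 2 and 3 and Proposition 2, each $\mathfrak U_\alpha$ is a Borel witness. For any Borel witness $\mathfrak B$, the problem $P(\mathfrak B)$ is unsolvable by Proposition 2, since two cones always meet. The assertions now follow from Lemma 3 and Summary 1 with its proof. □

For $a=0$ and $I=\mathrm{BC}^*$, this answers Zilles's question for Borel witnesses of the separation of BC from $\mathrm{BC}^*$ in prescribed hypothesis spaces.

## 5.2 The Chain without Oracles

For recursive ordinals, the strictness of the chain does not depend on oracles. It even survives reductions that inspect the program text of a description.

Let $B$ and $B'$ be description sets all of whose cores are $\{0^\infty\}$. Write $B\le_{\mathrm{rec}}B'$ if there are partial-recursive functions $d$ and $h$ such that, for each $b\in B$,

- $d(b)\in B'$, and $h(b,n,i)$ is defined for all $n$ and $i$;
- for almost all $n$ and all $i$, if $i$ is correct in $\varphi^{d(b)}$, then $h(b,n,i)$ is correct in $\varphi^b$.

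Here an index is correct if its row computes $0^\infty$ with at most $a$ anomalies.

**Theorem 5** *For every recursive ordinal $\eta$ there are description sets $B_\delta\subseteq\mathbb N$, $1\le\delta<\eta$, describing only $\{0^\infty\}$, such that*

1. *each $B_\delta$ is suitable for $\mathrm{BC}^{a+1}$ but not for $\mathrm{BC}^a$;*
2. *$B_\varepsilon\le_{\mathrm{rec}}B_\delta$ if and only if $\delta\le\varepsilon$.*

*Proof.* Represent the ordinals below $\omega^\eta$ by Cantor normal forms over a recursive well-ordering of type $\eta$. Then comparison and natural sum are recursive, and the listings in Section 4.1 can be chosen recursive. Put

$$B_\delta:=\{b\mid\varphi^b\in\mathfrak U_{\omega^\delta}\}.$$

*ad 1.* Suitability for $\mathrm{BC}^{a+1}$ is part of Lemma 3. The reductions of that lemma are now recursive, so the procedure in Lemma 2 gives a recursive winning strategy for the opponent. The proof of Proposition 2.2 therefore applies with the empty oracle.

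*ad 2.* If $\delta\le\varepsilon$, the reductions of Lemmas 1 and 3 give $B_\varepsilon\le_{\mathrm{rec}}B_\delta$. It remains to refute $B_\delta\le_{\mathrm{rec}}B_\varepsilon$ for $\delta<\varepsilon$. Suppose $d$ and $h$ witness this relation.

For each $b$ we generate a sequence $x$ by running the procedure of Lemma 2, with $\alpha=\omega^\delta$, against the hypotheses constructed in Theorem 3, with $\gamma=\omega^\varepsilon$. We make three adjustments.

- In place of $\Phi(x)(n)$ we use $\varphi^{d(b)}_{2n+1}(0)$.
- The translation of hypothesis $i$ in step $n$ is $h(b,n,2i)/2$. If $h(b,n,2i)$ is odd, and hence an incorrect index, the step is not echoed.
- While waiting for any of these computations, we keep appending pauses to $x$.

So $x$ is total in any case, and recursive uniformly in $b$. By the recursion theorem we can choose $b$ with $\varphi^b=\psi^x$. Then $b\in B_\delta$, so every computation we wait for halts.

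The verification in Lemma 2 shows that the conditions of Definition 5 hold along the resulting play, with counters below $\gamma$. The proof of Theorem 3 uses these conditions only along this play, and derives a contradiction from them. □

## 5.3 Summary

For Borel description sets on a cone of oracles, uniform $\mathrm{BC}^a$-learning in prescribed hypothesis spaces fails exactly when one of the problems $U_\alpha$ reduces to the given problem. Arbitrarily large countable ordinals are needed for this characterization. For arbitrary description sets without oracles we have proved strictness of the chain (Theorem 5), but we do not claim that it forms a basis.

The absence of a countable basis carries over to every stricter notion of reduction. This includes inclusion of families, and translations that are independent of the step and admit no exceptions. We do not know whether $\aleph_1$ obstructions still suffice for the latter. Our lower bound does not address more liberal reductions that transform a whole sequence of hypotheses at once, as in [FKS95]. Obstructions to $\mathrm{BC}^*$-learning itself are also left open, because there the incorrectness of a hypothesis is in general not an $F_\sigma$ condition.
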